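\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Convex Set Detection on a Grid}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The indicator function of an unknown convex set is observed, with additive noise, on a regular grid of $N^d$ pixels. We ask how many pixels the set must cover in order to be detected. For Gaussian noise of variance $\sigma^2$ and every $d\geq2$, the answer is $(2\sigma^2\kappa_d+o(1))\ln N$, where $\kappa_d=\lfloor 2^{d+2}/3\rfloor-1$. Knowing one of the covered pixels lowers $\kappa_d$ by exactly $d$. The constant comes from a counting theorem: the grid contains $N^{\kappa_d+o(1)}$ empty lattice polytopes, and the same exponent counts all its convex subsets of logarithmic size. This exponent equals its counterpart $d^2$ for random points when $d\leq3$, and only then.
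\end{abstract}

\section{Introduction}

We work in the regression model
\begin{equation}\label{Model}
Y_i=\mathds 1(X_i\in G)+\xi_i,\quad i=1,\ldots,n,
\end{equation}
where $G$ is an unknown convex subset of $[0,1]^d$ and the $\xi_i$ are i.i.d. The design $\mathcal X=\{X_1,\ldots,X_n\}$ is the grid $\{1/N,2/N,\ldots,1\}^d$, so that $n=N^d$. Its points are the pixels of an image, and one has to decide whether the image shows an object or only noise.

For $d=1$, Brunel \cite{Brunel2014,Brunel2018} proved that the smallest detectable segment has length of order $\ln(n)/n$, and that the logarithm disappears if the segment is known to contain the origin. The rates are the same on the grid and for a uniform random design. He then asked how much of this picture survives in higher dimension.

When $d\geq 2$, volume does not say whether a set can be seen on the grid. The open slab between two consecutive layers of pixels has volume $n^{-1/d}$ and leaves no trace in the data. The relevant size is the number of pixels in $G$, which for $d=1$ is $n$ times the length, up to one unit. We therefore ask \emph{how many pixels a convex set must cover in order to be detected}. We also ask how much is gained from the following analogue of Brunel's assumption on the location.

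\begin{condition}\label{A1}
The set $G$ contains a given design point $X_*$.
\end{condition}

Sharp detection thresholds are known for intervals \cite{ADH,ChanWalther}, for parametric families such as rectangles, balls and line segments \cite{ADH}, and for clusters satisfying regularity conditions \cite{ACD}. General bounds for finite classes are given in \cite{ABDL}. None of these identifies the threshold for all convex sets. The difficulty is that a very thin convex set can thread its way between the pixels and pick up a few of them, far apart from each other. One has to know in how many ways this can happen.

A finite subset of a point set is called an \emph{island} if its convex hull contains no other point of the set. For $n$ uniform random points in a convex body and fixed $k\geq d+1$, the expected number of islands with $k$ points is of order $n^d=N^{d^2}$. This is due to B\'ar\'any and F\"uredi \cite{BF} for $k=d+1$, and to Balko, Scheucher and Valtr \cite{BSV} in general. The latter authors also show that structured sets can behave differently: a $d$-dimensional Horton set has at least of order $n^{\min(2^{d-1},k)}$ such islands.

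Islands of $\Z^d$ correspond to lattice polytopes, which are usually counted up to unimodular equivalence \cite{BV}. From dimension 3 on, there are infinitely many classes with a given number of lattice points, and all but finitely many of them project onto a lattice polytope of lower dimension without interior lattice points \cite{NZ,BHHS}. We are not aware of an earlier determination, in general dimension, of the growth exponent of their number inside a box.

\subsection{Notation}

The dimension $d\geq2$ is fixed. We write $\#$ for cardinality and $[N]=\{1,\ldots,N\}$. The letters $c,C$ denote positive constants which depend on $d$ only and may change from line to line. Limits are taken as $N\to\infty$.

The law of the observations is $\PP_G$, with expectation $\E_G$. The noise is subgaussian: for some fixed $\sigma>0$,
\begin{equation}\label{subgauss}
\E[\exp(u\xi_1)]\leq\exp(\sigma^2u^2/2),\quad\forall u\in\R.
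\end{equation}
Let $\mathcal C$ be the class of convex subsets of $[0,1]^d$, and $\mathcal C_0$ the subclass defined by Assumption \ref{A1}. Given a positive integer $k=k(N)\leq n$, we test
$$H_0:G=\emptyset\qquad\text{against}\qquad H_1:\#(G\cap\mathcal X)\geq k.$$
The risk of a test $\tau_n$ on a class $\mathcal D$ is
$$\gamma_n(\tau_n,\mathcal D)=\PP_\emptyset[\tau_n=1]+\sup_{G\in\mathcal D,\ \#(G\cap\mathcal X)\geq k}\PP_G[\tau_n=0],$$
and the test is consistent if this risk tends to zero.

We rescale the design to $[N]^d$ and write $Y_y$ for the observation at $y\in[N]^d$. From now on, an island is a finite nonempty set $S\subseteq\Z^d$ with $\conv(S)\cap\Z^d=S$. The nonempty traces of convex sets on the design are exactly the islands contained in $[N]^d$. We denote by $\mathcal N_d(N,k)$ the number of those with at most $k$ points. A lattice polytope is \emph{empty} if its only lattice points are its vertices. Finally,
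\begin{equation}\label{kappa}
\kappa_d=\left\lfloor\frac{2^{d+2}}{3}\right\rfloor-1=2^d-1+\sum_{2\leq i\leq d,\ i\text{ even}}2^{d-i}.
\end{equation}
Equivalently, $\kappa_0=0$, $\kappa_1=1$ and $\kappa_d=\kappa_{d-2}+2^d$.

\subsection{Contributions of the paper}

\begin{enumerate}
\item We find the detection threshold on $\mathcal C$, with its exact constant, in every dimension. It is $2\sigma^2\kappa_d\ln N$ pixels.
\item We show that Assumption \ref{A1} lowers it to $2\sigma^2(\kappa_d-d)\ln N$. The relative gain is total for $d=1$, one half for $d=2$, and exponentially small for large $d$.
\item We prove that $[N]^d$ contains $N^{\kappa_d}$ empty lattice polytopes, up to a power of $\ln N$, and we bound $\mathcal N_d(N,k)$ for all $k$. This is the main part of the work.
\end{enumerate}

\subsection{Organization of the paper}

Section \ref{SecDetection} gives the test and the thresholds. Section \ref{SecCounting} describes the least favorable sets and states the counting theorem. We discuss the results in Section \ref{SecConclusion}, and all proofs are in Section \ref{SecProofs}.

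\section{Detection of a set}\label{SecDetection}

We use a scan test, which does not require the value of $\sigma$. Let
$$\tau_n^*=\mathds 1\Big(\max_S\sum_{y\in S}Y_y\geq k-k^{2/3}\Big).$$
For the class $\mathcal C$, the maximum is over all islands $S\subseteq[N]^d$ with exactly $k$ points. For the class $\mathcal C_0$, it is over those which contain the known pixel.

\begin{theorem}\label{ThmTest}
Let Model \eqref{Model} hold and let $\varepsilon\in(0,1)$. Let $(\mathcal D,\kappa)$ be either $(\mathcal C,\kappa_d)$ or $(\mathcal C_0,\kappa_d-d)$.
\begin{enumerate}
\item If $k\geq(1+\varepsilon)\,2\sigma^2\kappa\ln N$, then $\gamma_n(\tau_n^*,\mathcal D)\longrightarrow0$.
\item If the noise is $\mathcal N(0,\sigma^2)$ and $k\leq(1-\varepsilon)\,2\sigma^2\kappa\ln N$, then
$$\inf_{\tau_n}\gamma_n(\tau_n,\mathcal D)\longrightarrow
\begin{cases}1&\text{if }\mathcal D=\mathcal C,\\ 2\,\PP[\xi_1\geq1/2]&\text{if }\mathcal D=\mathcal C_0.\end{cases}$$
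\end{enumerate}
\end{theorem}

The last limit is the risk of the test which looks at the known pixel alone. Below the threshold, the rest of the image is thus asymptotically useless. The position of the known pixel plays no role.

\section{Counting convex sets of pixels}\label{SecCounting}

\subsection{A large family of islands}\label{SecTree}

Split the $d$ coordinates into consecutive blocks of size two, preceded by one block of size one if $d$ is odd. We build a rooted tree with one level per block. Fix an integer $L\geq1$. For each primitive vector $\zeta\in[L]^2$, fix $\zeta'\in\{0,\ldots,L\}^2$ such that $(\zeta,\zeta')$ is a basis of $\Z^2$. There are at least $L^2/2$ such vectors $\zeta$, since $\sum_{p\text{ prime}}p^{-2}<1/2$.

\begin{itemize}
\item If $d$ is odd, the root carries a parameter $z\in[L]$. Its two children are labelled $z$ and $z+1$.
\item A node whose block has size two carries two parameters, a point $z\in[L]^2$ and a primitive vector $\zeta\in[L]^2$. Unless it is at the last level, it has four children, labelled $z$, $z+\zeta$, $z+\zeta'$ and $z+\zeta+\zeta'$.
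\item Each of the $2^{d-2}$ leaves $A$ is also given an integer $m_A\geq2$. Let $S_A$ be the set of points whose first $d-2$ coordinates are the labels on the path to $A$, and whose last two coordinates are $z+i\zeta+j\zeta'$ for some $0\leq i,j<m_A$, where $z,\zeta$ are the parameters of $A$.
\end{itemize}

The set $S=\bigcup_AS_A$ is an island. This is clear for $d=2$. For $d>2$, a lattice point of $\conv(S)$ projects, on the first block, to a vertex of an empty segment or parallelogram. It therefore lies in the convex hull of the part of $S$ above this vertex, and we conclude by induction.

Give each parameter a \emph{weight} equal to its number of coordinates. The last level has total weight $4\cdot2^{d-2}=2^d$, so the whole tree has weight $\kappa_d$.

\subsection{The number of islands}

The next theorem shows that no family of small islands is substantially larger than this one.

\begin{theorem}\label{ThmCount}
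For all $N\geq3$ and $k\geq2$,
$$\mathcal N_d(N,k)\leq N^{\kappa_d}(\ln N)^C\exp\big(Ck^{\frac{d-1}{d+1}}\ln k\big).$$
Moreover, $[N]^d$ contains the vertex sets of at least $cN^{\kappa_d}$ empty lattice polytopes.
\end{theorem}

An empty lattice polytope has at most $2^d$ vertices, since two vertices which are congruent modulo 2 have a lattice midpoint (see \cite{Doignon}). This gives the following.

\begin{corollary}
The number of empty lattice polytopes with vertices in $[N]^d$ lies between $cN^{\kappa_d}$ and $CN^{\kappa_d}(\ln N)^C$. If $2^d\leq k=O(\ln N)$, then $\mathcal N_d(N,k)=N^{\kappa_d+o(1)}$.
\end{corollary}

The upper bound is deduced from a statement about tuples, in which repeated points are allowed.

\begin{proposition}\label{PropTuples}
Let $N\geq3$, $k\geq2$ and $1\leq V\leq k$. The number of $V$-tuples of points of $[N]^d$ whose convex hull contains at most $k$ lattice points is at most $N^{\kappa_d}(\ln N)^Ck^{CV}$.
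\end{proposition}

The proof slices the polytope repeatedly along thin directions, as in Lenstra's algorithm \cite{Lenstra}. A direct count of the slices is far too wasteful. Indeed, from dimension 4 on there are infinitely many empty polytopes of lattice width larger than one (see \cite{BHHS}), and different faces may be thin in different directions. We apply the parity argument of \cite{Doignon} to affine subspaces instead of points. Each choice made in describing the polytope is charged to a subset of $(\Z/2\Z)^d$, and choices of comparable cost are charged to disjoint subsets.

\section{Conclusion and discussion}\label{SecConclusion}

Table \ref{Table1} lists the constants. The column $d=1$ agrees with the two rates found in \cite{Brunel2014}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
$d$&1&2&3&4&5&6&7\\
\hline
Class $\mathcal C$: $\kappa_d$&1&4&9&20&41&84&169\\
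\hline
Class $\mathcal C_0$: $\kappa_d-d$&0&2&6&16&36&78&162\\
\hline
Random points: $d^2$&1&4&9&16&25&36&49\\
\hline
\end{tabular}
\caption{Detection thresholds on the grid, in units of $2\sigma^2\ln N$. The last row is the exponent of $N$ in the number of islands of fixed size among $N^d$ random points \cite{BSV}.}
\label{Table1}
\end{table}

Up to dimension 3, the grid and a random design have the same exponent. From dimension 4 on, the grid has many more islands. The reason is visible in Section \ref{SecTree}: convexity imposes no relation between the parts of a set which lie in two adjacent layers of pixels. One convex set can then consist of $2^{d-2}$ planar pieces, placed independently in their planes. Knowing a pixel helps to locate only one of these pieces, which is why Assumption \ref{A1} is worth so little in high dimension.

We have not determined the power of $\ln N$ in the number of empty lattice polytopes, nor the second order term of the threshold. It would also be interesting to know whether the threshold can be reached in time nearly linear in $n$, since $\tau_n^*$ scans a much larger number of sets.

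\section{Proofs}\label{SecProofs}

\subsection{Proof of Theorem \ref{ThmTest}}

\paragraph{Upper bound}
Translating by the vectors of $[N]^d$ the islands of size $k$ which contain the known pixel produces islands of $[2N]^d$, each at most $k$ times. There are thus at most $kN^{-d}\mathcal N_d(2N,k)$ of them. By Theorem \ref{ThmCount}, on both classes the test scans at most $\exp((\kappa+o(1))\ln N+o(k))$ sets. By \eqref{subgauss} and a union bound,
$$\PP_\emptyset[\tau_n^*=1]\leq\exp\Big((\kappa+o(1))\ln N-(1-o(1))\frac{k}{2\sigma^2}\Big)\longrightarrow0.$$
Under $H_1$, the trace of $G$ is an island with at least $k$ points. Removing a vertex of its convex hull leaves an island, and the known pixel, if any, need never be removed. So $G$ contains one of the scanned sets, and $\PP_G[\tau_n^*=0]\leq\exp(-k^{1/3}/(2\sigma^2))\to0$.

\paragraph{Lower bound}
We use the truncated second moment method, as in \cite{BI}. Decreasing $k$ enlarges the alternative, so we may assume that $k=\lfloor(1-\varepsilon)2\sigma^2\kappa\ln N\rfloor$.

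Let $L=\lfloor N/\ln N\rfloor$, and draw the parameters of the tree of Section \ref{SecTree} independently and uniformly. For the class $\mathcal C_0$, take the known pixel as the origin, and reflect the coordinates so that the design contains $\{0,\ldots,\lfloor N/3\rfloor\}^d$. In that case, set $z=0$ at all nodes of the path which starts at the root and always follows the child labelled $z$. Then $0\in S$. In both cases the random parameters have total weight $\kappa$.

Charge each random parameter to a leaf. The parameters of a leaf are charged to that leaf. At another node, $z$ is charged to a leaf descending from the child labelled $z$, and $\zeta$ to a leaf descending from the child labelled $z+\zeta$. Let $w_A\geq2$ be the weight charged to $A$, and let $m_A=\lceil(kw_A/\kappa)^{1/2}\rceil$. Then $\#S\geq k$, and $S$ lies in the design for large $N$. Thus $\conv(S)$ is a random element of the alternative. For the class $\mathcal C_0$, we now remove the origin from $S$ and from the $S_A$, and we set aside the observation at the origin.

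Let $S'$ be an independent copy of $S$. Say that a leaf $A$ is \emph{matched} if $S'_A\cap S$ is not contained in a line. For a set $J$ of leaves, let $w(J)=\sum_{A\in J}w_A$. We claim that
\begin{equation}\label{overlap}
\PP[S\cap S'\neq\emptyset]\leq N^{-1+o(1)},\qquad
\PP[\text{all leaves of }J\text{ are matched}]\leq N^{-w(J)+o(1)}.
\end{equation}
Condition on $S$. For the first bound, there are $O(\ln^2N)$ ways to choose a point of $S$, a leaf of $S'$ and indices $(i,j)$. Each of them leads to an equation $z+i\zeta+j\zeta'=y$, with $y\in\Z^2$ given. If $z$ is random, it holds with probability at most $L^{-2}$. Otherwise $z=0$ and $(i,j)\neq(0,0)$, so $y\neq0$ and $\det(\zeta,y)=\pm j$. Then $\zeta$ lies on one of two given lines, which has probability at most $4/L$.

For the second bound, choose for each $A\in J$ three non-collinear points of $S$ and their indices $(i,j)$ in $S'_A$. There are $(\ln N)^{O(1)}$ choices. Each determines the parameters of the leaves of $J$ and the labels on the paths leading to them. Given the other parameters, it therefore determines all parameters charged to $J$, and it has probability at most $CL^{-w(J)}$. This proves \eqref{overlap}.

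For a set $B$ of pixels, let $Z_B=\exp(\sigma^{-2}\sum_{y\in B}(Y_y-1/2))$ be its likelihood ratio, so that $\E_\emptyset[Z_BZ_{B'}]=\exp(\#(B\cap B')/\sigma^2)$. Let $\bar Z$ and $\tilde Z$ be the averages, over $S$, of
$$Z_S=\prod_AZ_{S_A}\qquad\text{and}\qquad\prod_AZ_{S_A}\mathds 1\big(Z_{S_A}\leq N^{(1-\varepsilon/2)w_A}\big).$$
When the true set is $S$, the variable $\ln Z_{S_A}$ has mean $\#S_A/(2\sigma^2)=(1-\varepsilon+o(1))w_A\ln N$ and variance $O(\ln N)$. Hence $\E_\emptyset[\tilde Z]\to1$.

Write $\E_\emptyset[\tilde Z^2]$ as an average over $(S,S')$. Pairs with $S\cap S'=\emptyset$ contribute at most 1. For the other pairs, bound the factor of each matched leaf of $S'$ by $N^{(1-\varepsilon/2)w_A}$ and drop all other indicators. An unmatched leaf has at most $m_A=O(\sqrt{\ln N})$ points in $S$, so the remaining factors have expectation $N^{o(1)}$. By \eqref{overlap},
$$\E_\emptyset[\tilde Z^2]\leq1+N^{-1+o(1)}+\sum_{J\neq\emptyset}N^{-\varepsilon w(J)/2+o(1)}=1+o(1).$$
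Since $\tilde Z\leq\bar Z$ and $\E_\emptyset[\bar Z]=1$, it follows that $\E_\emptyset|\bar Z-1|\to0$.

For the class $\mathcal C$, the mixture of alternatives is thus at total variation distance $o(1)$ from $\PP_\emptyset$, and the minimal risk tends to 1. For the class $\mathcal C_0$, restore the observation at the origin, which is independent of the others. The mixture is at distance $o(1)$ from $\PP_{\{X_*\}}$. The minimal sum of errors between $\PP_\emptyset$ and $\PP_{\{X_*\}}$ is $2\PP[\xi_1\geq1/2]$. The test which rejects when the observation at $X_*$ exceeds $1/2$ has this risk on all of $\mathcal C_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{ThmCount}}

\paragraph{Lower bound}
In Section \ref{SecTree}, take $L=\lfloor N/3\rfloor$ and all $m_A=2$. Then $S\subseteq[N]^d$, and by induction its $2^d$ points are all vertices of $\conv(S)$. There are at least $cL^{\kappa_d}$ choices of the parameters. They are determined by the ordered list of the points of $S$, so each $S$ arises at most $(2^d)!$ times.

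\paragraph{Upper bound}
By \cite[Theorem 4 and (7)]{AGPSW}, a lattice polytope with $l\geq1$ lattice points besides its vertices has at most $(3d)^{5d}l^{(d-1)/(d+1)}$ vertices. For $l=0$ it has at most $2^d$. An island with at most $k$ points is therefore the set of lattice points in the convex hull of a $V$-tuple, with $V=\min(k,\lceil Ck^{(d-1)/(d+1)}\rceil)$. Proposition \ref{PropTuples} concludes. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{PropTuples}}

\subsubsection*{Preliminaries}

Let $R=k^{C_0}N$, where $C_0=C_0(d)$ is a large constant. A vector of $\Z^d$ is \emph{short} if its Euclidean norm is at most $R$. A linear subspace of $\R^d$ is \emph{admissible} if it is spanned by short vectors. We write $E^\circ$ for the span of the short vectors of $E$.

A \emph{lattice flat} is a set $y+E$ which contains a point of $\Z^d$, where $E$ is a rational subspace, called its direction. Its \emph{cell} is the image of its lattice points in $\mathbb F=(\Z/2\Z)^d$. This is a coset of a subgroup with $2^{\dim E}$ elements. The parity argument takes the following form:
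\begin{equation}\label{parity}
\text{if the cells of $y+E$ and $y'+E'$ meet, then $\tfrac{y+y'}2+E+E'$ is a lattice flat.}
\end{equation}

We use two classical facts from the geometry of numbers. The first is the flatness theorem \cite[Chap.~VII]{Barvinok}: a convex body of dimension at most $d$ which avoids a lattice has width at most $C$ with respect to some nonzero vector of the dual lattice. A body with at most $k$ points in a lattice $\Lambda$ avoids a coset of $(k+1)\Lambda$. It therefore has width at most $Ck$ with respect to some primitive vector of $\Lambda^*$.

The second is Minkowski's second theorem \cite[Chap.~VIII]{Cassels}. Let $\lambda_1(E)\leq\lambda_2(E)\leq\cdots$ be the successive minima of $E\cap\Z^d$, and let $\nu_E(\rho)$ be the number of its points of norm at most $\rho$. Up to factors depending on $d$, the determinant of $E\cap\Z^d$ is $\prod_j\lambda_j(E)$, and consequently $\nu_E(\rho)$ is $\prod_j\max(1,\rho/\lambda_j(E))$. If $B\subseteq E$ are rational subspaces, then adding the points counted by $\nu_B(\rho)$ to a set of representatives shows that
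\begin{equation}\label{quotient}
\text{the points counted by $\nu_E(\rho)$ lie in at most $\nu_E(2\rho)/\nu_B(\rho)$ classes modulo $B$.}
\end{equation}
For admissible $E$ and $j\leq\dim E$, put
$$h_j(E)=\ln\frac{R}{\lambda_j(E)}\in[0,\ln R],\qquad\alpha_j(E)=h_1(E)+\cdots+h_j(E),\qquad\alpha(E)=\alpha_{\dim E}(E).$$
These quantities do not decrease when $E$ is enlarged. By \eqref{quotient}, if $B\subseteq E$ are admissible, the short vectors of $E$ lie in at most $C\exp(\alpha(E)-\alpha(B))$ classes modulo $B$.

\subsubsection*{Step 1: Slicing a tuple}

Let $x=(x_1,\ldots,x_V)$ be one of the tuples to be counted. We view it as the linear map $x(p)=\sum_vp_vx_v$ on $\R^V$. Let $\Delta\subseteq\R^V$ be the simplex of probability vectors.

We perform a sequence of \emph{cuts} $t=1,\ldots,M$. Cut $t$ consists of a point $q_t\in\Delta$, with support $F_t$, and a linear form $\ell_t$ on $\R^d$ with integer coefficients. Given the cuts before $t$, define for every nonempty $F\subseteq[V]$
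$$E_t(F)=\Big(\bigcap_{s<t,\ F\subseteq F_s}\ker\ell_s\Big)^\circ,$$
an empty intersection being $\R^d$. This space increases with $F$ and decreases with $t$. A point $p\in\Delta$ is \emph{alive at time $t$} if $E_t(\supp p)\neq\{0\}$ and $x(p)+E_t(\supp p)$ is a lattice flat.

If no point is alive at time $t$, we stop and set $M=t-1$. Otherwise, let $F_t$ be maximal for inclusion among the supports of alive points. We will choose $q_t$ alive with this support, and then $\ell_t$. Put
$$K_t=E_t(F_t),\qquad K_t'=K_t\cap\ker\ell_t,\qquad A_t=\{s<t:F_t\subseteq F_s\},$$
and let $\Gamma_t$ be the cell of $x(q_t)+K_t$. Let $g_t=(\ell_t(x_v-x_{\min F_t}))_{v\in F_t}$, and
$$D_t=\Big\{\eta\in\R^{F_t}:\sum_v\eta_v=0,\ \langle g_s,\eta\rangle=0\text{ for all }s\in A_t\Big\}.$$
Here $\langle g_s,\eta\rangle=\ell_s(x(\eta))$. The definitions give
\begin{equation}\label{recursion}
E_{t+1}(F)=\begin{cases}(E_t(F)\cap K_t')^\circ&\text{if }F\subseteq F_t,\\E_t(F)&\text{otherwise.}\end{cases}
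\end{equation}

\begin{lemma}\label{LemSlice}
There is $C_1=C_1(d)$ such that, if $C_0$ is large enough, the cuts can be chosen so that $M<2^d$ and, for all $t\leq M$:
\begin{enumerate}[(a)]
\item the coordinates of $q_t$ have a common denominator at most $k^{C_1}$, and the entries of $g_t$ are at most $k^{C_1}$ in absolute value;
\item $\ell_t(K_t\cap\Z^d)=\Z$ and $K_t'$ is admissible, so that $E_{t+1}(F_t)=K_t'$;
\item $x(D_t)\subseteq K_t$;
\item if $s<t$ and $\Gamma_s\cap\Gamma_t\neq\emptyset$, then $K_t\subseteq K_s'$ and $\Gamma_t\subsetneq\Gamma_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the cuts before $t$ have been made, and let $p$ be alive at time $t$ with support $F_t$. The point $q_t$ will define the same flat as $p$, so $\Gamma_t$ is already known.

Let $\Gamma_s$ meet $\Gamma_t$, with $s<t$. Since $K_s+K_t\subseteq E_s(F_s\cup F_t)$, the point $(q_s+p)/2$ is alive at time $s$ by \eqref{parity}. Maximality of $F_s$ gives $F_t\subseteq F_s$. Hence $K_t\subseteq E_{s+1}(F_s)=K_s'$, which proves (d). The cells $\Gamma_1,\ldots,\Gamma_t$ are thus distinct, pairwise nested or disjoint, and of size at least 2. As $\#\mathbb F=2^d$, this forces $t<2^d$.

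Let $H\geq k$ bound the entries of the earlier vectors $g_s$. The exponents $C$ below do not depend on $C_0$. The space $D_t$ is defined by fewer than $2^d$ integer equations with coefficients at most $H$. By Cramer's rule, it is spanned by integer vectors of $\ell^1$ norm at most $H^C$. Their images under $x$ are short if $R\geq H^CN$, and they are killed by all $\ell_s$, $s\in A_t$. So $x(D_t)$ is admissible and (c) holds.

For $s\in A_t$, the form $\ell_s$ vanishes on $K_t$. Since $p$ is alive, $\langle g_s,p\rangle$ is an integer, of absolute value at most $H$. By Cramer's rule again, each vertex of the polytope $\Pi=\Delta\cap(p+D_t)$ is an integer vector divided by a positive integer at most $H^C$. For each $v\in F_t$, choose a vertex whose $v$-th coordinate is positive. Let $q_t$ be the sum of their numerators divided by the sum of their denominators. This point lies in $\Pi$, has support $F_t$ and has a denominator $Q\leq kH^C$. By (c), it defines the same flat as $p$.

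The polytope $x(\Pi)$ lies in this lattice flat, is parallel to $x(D_t)$ with the same dimension, and contains at most $k$ lattice points. If $x(D_t)=K_t$, the flatness theorem gives a primitive form $\ell$ on $K_t\cap\Z^d$ for which $x(\Pi)$ has width at most $Ck$. Otherwise, choose an admissible hyperplane of $K_t$ containing $x(D_t)$, and a primitive form $\ell$ with this kernel. For nonzero $\eta\in D_t$, the points $q_t\pm\eta/(Q\|\eta\|_\infty)$ belong to $\Pi$. In both cases, therefore,
$$|\ell(x(\eta))|\leq H^C\|\eta\|_\infty,\quad\forall\eta\in D_t.$$
Extend $\ell$ to an integer form on $\Z^d$. By the Hahn--Banach theorem, there are real numbers $c_0$ and $c_s$, $s\in A_t$, such that the vector
$$\Big(\ell(x_v)-c_0-\sum_{s\in A_t}c_s\ell_s(x_v)\Big)_{v\in F_t}$$
has $\ell^1$ norm at most $H^C$. Put $\ell_t=\ell-\sum_{s\in A_t}\lfloor c_s\rfloor\ell_s$. This form agrees with $\ell$ on $K_t$, and the entries of $g_t$ are at most $H^C$. If $x(D_t)\neq K_t$, then $K_t'$ is admissible by construction. If $x(D_t)=K_t$, then $K_t'=x(D_t\cap g_t^\perp)$, which is admissible by Cramer's rule as above.

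Each cut replaces $H$ by at most $H^C$, and there are fewer than $2^d$ cuts. This gives (a), and all conditions on $R$ hold when $C_0$ is large enough.
\end{proof}

Fix such a sequence of cuts for every $x$. Changing the sign of $\ell_t$ if needed, we may assume that its restriction to $K_t$ depends on $(K_t,K_t')$ only. Call $(q_t,g_t,\Gamma_t)_{t\leq M}$ the \emph{type} of $x$, and $(K_1',\ldots,K_M')$ its \emph{frame}. By (a), there are at most $k^{CV}$ types. The type determines the sets $F_t$ and the spaces $D_t$. By \eqref{recursion}, the type and $K_1',\ldots,K_{t-1}'$ determine all the spaces $E_t(F)$, and in particular $K_t$.

In Steps 2 and 3, we fix a nonempty class $\mathcal T$ consisting of all tuples with a given type and a given frame. For $x',x''\in\mathcal T$ and $\eta\in D_t$, the vectors $x'(\eta)$ and $x''(\eta)$ lie in $K_t$, where $\ell_t$ gives both of them the value $\langle g_t,\eta\rangle$. Hence
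\begin{equation}\label{difference}
(x'-x'')(D_t)\subseteq K_t',\quad\forall x',x''\in\mathcal T.
\end{equation}

\subsubsection*{Step 2: Disjoint cells}

An \emph{item} is either an index $v\in[V]$ or a cut $t\in[M]$, these two sets being regarded as disjoint. Each item $i$ has a point $p_i\in\Delta$ and spaces $K_i'\subseteq K_i$. For a cut, $p_t=q_t$ and the spaces are those of Step 1. For an index $v$, the point is the $v$-th vertex of $\Delta$ and both spaces are $\{0\}$. The \emph{value} of item $i$ at the tuple $x$ is the class of $x(p_i)$ modulo $K_i'$.

For a set $T$ of items and $i\in T$, let $U_i(T)$ be the span of $K_i$ and of all differences $x'(p_i)-x''(p_i)$, where $x',x''\in\mathcal T$ give the same value to every item of $T\setminus\{i\}$. These differences become short vectors after multiplication by the denominator of $p_i$. So $U_i(T)$ is admissible and, once the values of the other items of $T$ are fixed, the number of possible values of item $i$ is at most
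\begin{equation}\label{values}
C\exp\big(\alpha(U_i(T))-\alpha(K_i')\big).
\end{equation}

\begin{lemma}\label{LemCells}
Let $T$ be the disjoint union of a set $T_0$ of cuts and a set $T_1$ of items such that $U_i(T)\neq K_i$ for all $i\in T_1$. Then there are lattice flats indexed by $i\in T_1$, with admissible directions $W_i\supseteq U_i(T)$ and cells $\Omega_i$, such that:
\begin{enumerate}[(i)]
\item the cells $\Omega_i$ are pairwise disjoint;
\item if $t\in T_0$ and $\Omega_i\cap\Gamma_t\neq\emptyset$, then $W_i\subseteq K_t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x\in\mathcal T$. Put $U_i=U_i(T)$ for $i\in T_1$ and $U_t=K_t$ for $t\in T_0$. These spaces are nonzero, and they stay fixed throughout the proof. For $J\subseteq T$, let
$$W(J)=\sum_{i\in J}U_i,\qquad F(J)=\bigcup_{i\in J}\supp p_i.$$
For a probability vector $\mu$ on $T$ with support $J$, let $p_\mu=\sum_i\mu_ip_i$. We call $\mu$, and also $J$, \emph{good} if $x(p_\mu)+W(J)$ is a lattice flat. We then denote its cell by $\Omega(\mu)$. Dirac masses are good, and the one at $t\in T_0$ has cell $\Gamma_t$. By \eqref{parity}, the average of two good vectors whose cells meet is good.

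Let $\mu$ be good, with support $J$. Let $t=t(J)$ be the largest element of $[M+1]$ such that $W(J)\subseteq E_t(F(J))$. Then $p_\mu$ is alive at all times up to $t$, so $t\leq M$. Since $W(J)$ is admissible, \eqref{recursion} gives
\begin{equation}\label{lasttime}
F(J)\subseteq F_t,\qquad W(J)\subseteq K_t,\qquad W(J)\not\subseteq K_t'.
\end{equation}
Moreover, every cut $s\in J$ satisfies
\begin{equation}\label{dichotomy}
\text{either}\quad s>t\ \text{ and }\ K_s\subseteq K_t',\qquad\text{or}\quad s=t\ \text{ and }\ W(J)=K_t.
\end{equation}
Indeed, if $s>t$, then $F_s\subseteq F_t$ gives $K_s\subseteq E_{t+1}(F_t)=K_t'$. If $s\leq t$, then $p_\mu$ is alive at time $s$ and its support contains $F_s$, so $F(J)=F_s$. Thus $K_s\subseteq W(J)\subseteq E_s(F_s)=K_s$. As $K_s$ is not contained in $E_{s+1}(F_s)=K_s'$, we get $t=s$. It follows from \eqref{dichotomy} that $K_j'\subseteq K_t'$ for all $j\in J$.

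We now delete the items of $T$ one at a time. Let $T'\neq\emptyset$ be the set of remaining items, and consider the good subsets of $T'$ which are maximal for inclusion.

\medskip
\emph{Case 1: one of them, $J$, contains an item $i\in T_1$ with $U_i\not\subseteq K_t'$, where $t=t(J)$.}
The item $i$ is not the cut $t$, for otherwise \eqref{dichotomy} would give $U_i=K_i$. Hence $K_i\subseteq K_t'$. By the definition of $U_i$, there is a difference $f=x'-x''$ of two tuples of $\mathcal T$ such that
$$f(p_i)\notin K_t',\qquad f(p_j)\in K_j'\subseteq K_t'\quad\text{for all }j\in J\setminus\{i\}.$$
Let $\mu$ range over the good vectors with support $J$. By \eqref{lasttime}, the numbers $\ell_s(x(p_\mu))$, $s\in A_t$, are integers, and they lie in a bounded range. If they coincide for $\mu$ and $\mu'$, then $p_\mu-p_{\mu'}\in D_t$. By \eqref{difference} we then have $f(p_\mu-p_{\mu'})\in K_t'$, which forces $\mu_i=\mu_i'$. So $\mu_i$ takes finitely many values, and we choose $\mu$ to minimize it.

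The cell $\Omega(\mu)$ meets no cell $\Omega(\mu')$ with $\mu'$ good and supported in $T'\setminus\{i\}$. Otherwise $(\mu+\mu')/2$ would be good, its support would be $J$ by maximality, and its $i$-th coordinate would be $\mu_i/2$. We set $W_i=W(J)$ and $\Omega_i=\Omega(\mu)$, and we delete $i$.

\medskip
\emph{Case 2: Case 1 does not occur.}
By \eqref{lasttime} and \eqref{dichotomy}, every maximal good $J\subseteq T'$ contains the cut $t(J)$, this cut belongs to $T_0$, and $U_j\subseteq K'_{t(J)}$ for all other $j\in J$. Let $t$ be the smallest of these cuts $t(J)$. If a maximal good $J\subseteq T'$ contains $t$, then $t(J)\leq t$ by \eqref{dichotomy}, so $t(J)=t$.

Let $\mu'$ be good and supported in $T'\setminus\{t\}$, and suppose that $\Omega(\mu')$ meets $\Gamma_t$. Then $\supp\mu'\cup\{t\}$ is good, so it is contained in such a set $J$. Hence $W(\supp\mu')\subseteq K_t'$. We delete $t$.

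\medskip
When all items have been deleted, Case 1 shows that $\Omega_i$ is disjoint from the cells $\Omega_j$ and $\Gamma_t$ of the items $j\in T_1$ and $t\in T_0$ deleted after $i$. Case 2 gives (ii) for the cuts of $T_0$ deleted before $i$.
\end{proof}

\subsubsection*{Step 3: The size of a class}

Let $u\in\mathbb F$, and let $t_1<t_2<\cdots$ be the cuts whose cells contain $u$. By Lemma \ref{LemSlice}(d), the spaces $\R^d,K'_{t_1},K'_{t_2},\ldots$ are strictly decreasing. We call them the \emph{chain} of $u$. For $1\leq j\leq d$, let $B_j(u)$ be the smallest space of the chain with dimension at least $j$. Put $b_0(u)=0$ and $b_j(u)=\alpha_j(B_j(u))$, which is nondecreasing in $j$. Since $b_d(u)=d\ln R$, we can define
\begin{equation}\label{Phi}
\Phi=\sum_{u\in\mathbb F}\sum_{j=1}^d2^{-j}\big(b_j(u)-b_{j-1}(u)\big)=d\ln R+\sum_{u\in\mathbb F}\sum_{j=1}^{d-1}2^{-j-1}b_j(u).
\end{equation}

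\begin{lemma}\label{LemClass}
We have $\#\mathcal T\leq C^V\exp(\Phi)$.
\end{lemma}

\begin{proof}
For a cut $t$, let $P_t$ be the space which precedes $K_t'$ in the chain of $u\in\Gamma_t$. By Lemma \ref{LemSlice}(d), it does not depend on $u$ and it contains $K_t$. With $m=\dim K_t$, put $\omega_t=\alpha_m(P_t)$. Then $\omega_t=b_m(u)$ for all $u\in\Gamma_t$. For the other items put $\omega_i=0$. In all cases $\omega_i\geq\alpha(K_i)$.

Starting from the set of all items, repeatedly delete from the current set $T$ an item which minimizes $\max(\alpha(U_i(T)),\omega_i)$. Let $U_i^*$ be the space $U_i(T)$ at the moment when $i$ is deleted. The values of all items determine the tuple. Choosing these values in the reverse order of deletion and using \eqref{values}, we get
$$\#\mathcal T\leq C^{V+M}\exp\Big(\sum_i\big(\alpha(U_i^*)-\alpha(K_i')\big)\Big)=C^{V+M}\exp\Big(\int_0^\infty r(\theta)\,d\theta\Big),$$
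where $r(\theta)=\#\{i:\alpha(K_i')\leq\theta<\alpha(U_i^*)\}$. It is enough to prove that, for all $\theta\geq0$,
\begin{equation}\label{kraft}
r(\theta)\leq\sum_{u\in\mathbb F}\max\{2^{-j}:b_j(u)>\theta\},
\end{equation}
where the maximum of the empty set is 0. Indeed, the integral of the right-hand side is $\Phi$.

Let $T$ be the first current set, possibly empty, in which all items satisfy $\max(\alpha(U_i(T)),\omega_i)>\theta$. The items deleted earlier have $\alpha(U_i^*)\leq\theta$ and $\omega_i\leq\theta$. Put
$$T_0=\{t:\omega_t>\theta\}\subseteq T,\qquad T_1=T\setminus T_0,\qquad T_0'=\{t\in T_0:\alpha(K_t')\leq\theta\}.$$
Then $r(\theta)\leq\#T_0'+\#T_1$. For $i\in T_1$ we have $\alpha(U_i(T))>\theta\geq\alpha(K_i)$. So Lemma \ref{LemCells} applies, and $\alpha(W_i)>\theta$.

The cells $\Gamma_t$, $t\in T_0'$, and $\Omega_i$, $i\in T_1$, are pairwise disjoint. For two cells $\Omega_i$, this is (i). If $\Omega_i$ met $\Gamma_t$, then (ii) would give $\alpha(K_t')\geq\alpha(W_i)>\theta$. If $\Gamma_s$ met $\Gamma_t$ with $s<t$, then $P_t\subseteq K_s'$, whence $\alpha(K_s')\geq\omega_t>\theta$. Both conclusions contradict the definition of $T_0'$.

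Next, if one of these cells has $2^j$ elements, then $b_j(u)>\theta$ at each of its points $u$. For $\Gamma_t$, this is the inequality $\omega_t>\theta$. For $\Omega_i$, we have $j=\dim W_i$, and we go down the chain of $u$, starting from $W_i\subseteq\R^d$. If $K_t'$ is in the chain, $\dim K_t'\geq j$ and $W_i\subseteq P_t$, then $\omega_t\geq\alpha(W_i)>\theta$. So $t\in T_0$, and $W_i\subseteq K_t'$ by (ii). By induction $W_i\subseteq B_j(u)$, and $b_j(u)\geq\alpha(W_i)>\theta$.

Each of these disjoint cells thus contributes at least 1 to the right-hand side of \eqref{kraft}, which is proved.
\end{proof}

\subsubsection*{Step 4: Summing over the frames}

The parity of the index enters through the following lemma.

\begin{lemma}\label{LemHyper}
Let $K$ be admissible, of dimension $m\geq1$. For $i\leq m$, let $w_i=2^{m-i}-1$ if $i$ is odd, and $w_i=2^{m-i+1}-1$ if $i$ is even. Then
$$\sum_{K'}\exp\Big(\sum_{i<m}w_ih_i(K')\Big)\leq C(\ln R)^d\exp\Big(\sum_{i\leq m}w_ih_i(K)\Big),$$
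where the first sum is over the admissible hyperplanes $K'$ of $K$.
\end{lemma}

\begin{proof}
The case $m=1$ is trivial. Otherwise, group the hyperplanes according to the integer parts of the $h_i(K')$. There are at most $C(\ln R)^d$ groups. Fix one of them. Let $h_i'$ be the values for one of its members, let $h_i=h_i(K)$, and let $\delta_i=h_i-h_i'\geq0$ for $i<m$. It suffices to show that the size of the group is at most
\begin{equation}\label{group}
C\exp\Big(\sum_{i<m}w_i\delta_i+w_mh_m\Big).
\end{equation}

For $K'$ in the group, choose independent vectors attaining its successive minima. Let $L_i$ be the span of the first $i$ of them, so that $L_0=\{0\}$ and $L_{m-1}=K'$. Given $L_{i-1}$, the space $L_i$ is determined by the class modulo $L_{i-1}$ of a point of $K\cap\Z^d$ of norm at most $R\exp(1-h_i')$. By \eqref{quotient}, the number of choices is at most
\begin{equation}\label{flagstep}
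C\exp\Big(\sum_{l\leq m}(h_l-h_i')_+-\sum_{l<i}(h_l'-h_i')\Big)=C\exp\Big(\sum_{l<i}\delta_l+\sum_{l=i}^m(h_l-h_i')_+\Big).
\end{equation}
The last sum is at most $(m-i+1)\delta_i$.

Suppose that $m$ is even. For $i=m-1$, bound the last sum instead by $\delta_{m-1}+h_m$. Multiplying over $i\leq m-1$, the size of the group is at most
$$C\exp\Big(\sum_{i\leq m-2}2(m-i)\delta_i+\delta_{m-1}+h_m\Big).$$
Here $w_m=w_{m-1}=1$, $w_{m-2}=7$, and $w_i\geq2^{m-i}-1\geq2(m-i)$ for $m-i\geq3$. This gives \eqref{group}.

Suppose that $m$ is odd. By \eqref{flagstep}, there are at most $C\exp(\sum_{i\leq m-3}(2(m-i)-2)\delta_i)$ choices for $L_{m-3}$. Given $L_{m-3}$, the space $K'$ is the kernel of a primitive vector of $(K\cap\Z^d)^*$ which vanishes on $L_{m-3}$. The dual vectors vanishing on $L_{m-3}$ form a lattice of rank 3, whose nonzero elements have norm at least $1/\lambda_m(K)$. The vector which defines $K'$ has norm
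$$\frac{\det(K'\cap\Z^d)}{\det(K\cap\Z^d)}\leq\frac{C}{\lambda_m(K)}\exp\Big(\sum_{i<m}\delta_i\Big).$$
There are thus at most $C\exp(3\sum_{i<m}\delta_i)$ choices for it. In total, $\delta_{m-1}$ and $\delta_{m-2}$ have coefficient $3=w_{m-1}=w_{m-2}$. For $m-i\geq3$, the coefficient of $\delta_i$ is $2(m-i)+1\leq2^{m-i}-1\leq w_i$. Since $w_m=0$, this gives \eqref{group} again.
\end{proof}

Fix a type. For admissible $E$, let $\beta(E)$ be the sum of $2^{-i}h_i(E)$ over the even $i\leq\dim E$. It is nonnegative and does not decrease when $E$ is enlarged. For $0\leq t\leq M$, form the chains using the first $t$ cuts only. Let $b_j^t(u)$ be the resulting values of $b_j(u)$, and let $B^t(u)$ be the last space of the chain of $u$. Put
$$\Psi_t=d\ln R+\sum_{u\in\mathbb F}\Big(\sum_{j=1}^{d-1}2^{-j-1}b_j^t(u)+\beta(B^t(u))\Big).$$
This depends only on the type and on $K_1',\ldots,K_t'$, and $\Psi_M\geq\Phi$. For $t=0$, all chains reduce to $\R^d$, for which every $h_i$ equals $\ln R$. By \eqref{Phi} and \eqref{kappa},
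$$\Psi_0=2^d\Big(\sum_{j=1}^d2^{-j}+\sum_{2\leq i\leq d,\ i\text{ even}}2^{-i}\Big)\ln R=\kappa_d\ln R.$$

Let $m=\dim K_t$. Cut $t$ affects only the $2^m$ points $u\in\Gamma_t$. For these, it replaces $P_t$ by $K_t'$ in the term $\beta$ and in the terms with $j<m$. Since $K_t\subseteq P_t$,
\begin{align*}
\Psi_t-\Psi_{t-1}&\leq2^m\Big(\sum_{j=1}^{m-1}2^{-j-1}\big(\alpha_j(K_t')-\alpha_j(K_t)\big)+\beta(K_t')-\beta(K_t)\Big)\\
&=\sum_{i<m}w_ih_i(K_t')-\sum_{i\leq m}w_ih_i(K_t),
\end{align*}
with the coefficients $w_i$ of Lemma \ref{LemHyper}. Recall that the type and $K_1',\ldots,K_{t-1}'$ determine $K_t$. By that lemma, the sum of $\exp(\Psi_t)$ over the possible $K_t'$ is at most $C(\ln R)^d\exp(\Psi_{t-1})$.

We sum successively over $K_M',\ldots,K_1'$ and use Lemma \ref{LemClass}. As $M<2^d$, at most $C^V(\ln R)^CR^{\kappa_d}$ tuples have the given type. There are at most $k^{CV}$ types, and $R=k^{C_0}N$. The total number of tuples is therefore at most $N^{\kappa_d}(\ln N)^Ck^{CV}$. \hfill$\blacksquare$

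\begin{thebibliography}{99}

\bibitem{ABDL} L.~Addario-Berry, N.~Broutin, L.~Devroye and G.~Lugosi. On combinatorial testing problems. \emph{Ann. Statist.} 38, 2010.

\bibitem{ACD} E.~Arias-Castro, E.~J.~Cand\`es and A.~Durand. Detection of an anomalous cluster in a network. \emph{Ann. Statist.} 39, 2011.

\bibitem{ADH} E.~Arias-Castro, D.~L.~Donoho and X.~Huo. Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem{AGPSW} G.~Averkov, B.~Gonz\'alez Merino, I.~Paschke, M.~Schymura and S.~Weltge. Tight bounds on discrete quantitative Helly numbers. \emph{Adv. in Appl. Math.} 89, 2017. Numbering as in arXiv:1602.07839.

\bibitem{BSV} M.~Balko, M.~Scheucher and P.~Valtr. Holes and islands in random point sets. arXiv:2003.00909, 2020.

\bibitem{BF} I.~B\'ar\'any and Z.~F\"uredi. Empty simplices in Euclidean space. \emph{Canad. Math. Bull.} 30, 1987.

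\bibitem{BV} I.~B\'ar\'any and A.~M.~Vershik. On the number of convex lattice polytopes. \emph{Geom. Funct. Anal.} 2, 1992.

\bibitem{Barvinok} A.~Barvinok. \emph{A Course in Convexity}. American Mathematical Society, 2002.

\bibitem{BHHS} M.~Blanco, C.~Haase, J.~Hofmann and F.~Santos. The finiteness threshold width of lattice polytopes. arXiv:1607.00798, 2016.

\bibitem{Brunel2014} V.-E.~Brunel. Convex set detection. arXiv:1404.6224, 2014.

\bibitem{Brunel2018} V.-E.~Brunel. A change-point problem and inference for segment signals. arXiv:1809.01975, 2018.

\bibitem{BI} C.~Butucea and Yu.~I.~Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} 19, 2013.

\bibitem{Cassels} J.~W.~S.~Cassels. \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.

\bibitem{ChanWalther} H.~P.~Chan and G.~Walther. Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23, 2013.

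\bibitem{Doignon} J.-P.~Doignon. Convexity in cristallographical lattices. \emph{J. Geom.} 3, 1973.

\bibitem{Lenstra} H.~W.~Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.

\bibitem{NZ} B.~Nill and G.~M.~Ziegler. Projecting lattice polytopes without interior lattice points. \emph{Math. Oper. Res.} 36, 2011.

\end{thebibliography}

\end{document}
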